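\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof for Distributed Statistical Min-Max Learning\\ with Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adibi, Mitra, Pappas and Hassani showed that the extra-gradient method, run on trimmed means of the gradients reported by $M$ agents, finds an approximate saddle point even if a fraction $\alpha$ of the agents is Byzantine. Their proof imports its statistical core, a deviation bound of Lugosi and Mendelson. We give a short proof of the whole result, including that bound. The main step is to place the data-dependent clipping map below one fixed function whose exponential moment follows from a one-line inequality. Truncation bias then needs no separate estimate, and the only tail inequality used is Markov's. We recover the convex-concave and the strongly convex-strongly concave rates, with explicit constants.
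\end{abstract}

\section{Introduction}
Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be convex and compact, and let $f$ be continuously differentiable, convex in $x$ and concave in $y$. A server wishes to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y)
\end{equation}
from noisy gradients supplied by $M$ agents, of whom $\alpha M$ may lie arbitrarily. Adibi, Mitra, Pappas and Hassani \cite{AMPH} proposed the Robust Distributed Extra-Gradient algorithm (\texttt{RDEG}) for this task. Their main result \cite[Theorem 2]{AMPH} says that, with high probability, its primal-dual gap after $T$ iterations is $O(1/T)+\tilde O(\sqrt\alpha+1/\sqrt M)$.

\textbf{Objective.} We want a proof of this theorem that is short and that quotes no result from robust statistics or from the theory of the extra-gradient method.

\textbf{Challenges.} The difficulty lies in the gradient estimator. The noise has only two moments, and the reports are clipped at thresholds that are random and partly controlled by the adversary. In \cite{AMPH} this is delegated to \cite[Theorem 1]{LM}. The proof of that theorem traps each threshold between two population quantiles, bounds the bias of the clipped variable from both sides, and applies Bernstein's inequality to the recentered variable. It then compares clean and corrupted averages, and converts the resulting tail expectations into a variance bound.

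\textbf{Contributions.} The proof below consists of two lemmas and one union bound.

$\bullet$ \textit{Statistical step.} We dominate the clipping map by a fixed function $h$ with values in $[-1,1]$ such that
\[
e^{h(x)}\le 1+x+x^2+2\cdot\one\{x<q\},
\]
where $q$ is a low quantile of the noise. The expectation of this line controls bias and fluctuation together (Lemma \ref{lem:trim}). The bias estimates, the recentering, the tail expectations and Bernstein's inequality all disappear, and atoms need no special treatment. This is the main simplification.

$\bullet$ \textit{Optimization step.} One classical inequality, proved in three lines (Lemma \ref{lem:eg}), serves both function classes. It replaces the separate $x$- and $y$-decompositions of \cite{AMPH} and the second derivation given there for the strongly convex case.

$\bullet$ \textit{Range of parameters.} We cover every $\alpha$ and $M$ allowed in \cite[Theorem 2]{AMPH}. For some of these values the thresholds prescribed there cross, so the clipping map is not well defined. We stop them at the median. Remark \ref{rem:cap} treats the literal rule as well, and shows that some such convention is necessary.

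\textbf{Related Work.} The ideas we borrow come from three areas.

$\bullet$ \textit{Min-Max Optimization.} The extra-gradient method is due to Korpelevich \cite{K}. Lemma \ref{lem:eg} is the Euclidean case of Nemirovski's mirror-prox argument \cite{N}, with oracle errors as in \cite{JNT}. The passage to a linear rate is also standard \cite{GBVVL,AMPH}. We claim no novelty for these parts.

$\bullet$ \textit{Robust Distributed Optimization and Learning.} The algorithm, the theorems, and the plan of working on an event where all gradient estimates are accurate come from \cite{AMPH}. Tupitsa et al.\ \cite{T} later tolerated more Byzantine agents, using other algorithms and bounds in expectation.

$\bullet$ \textit{Robust Statistics.} The closest argument is that of Lugosi and Mendelson \cite{LM}. We keep their idea of locating the thresholds by counting and then replacing them by deterministic ones. Ramsay and Spicker \cite{RS} point out an error in the bias step of \cite{LM} and redo that step for a related estimator; our proof has no such step. Bounding a truncation function by the logarithm of a quadratic is Catoni's device \cite{C}, used with hard clipping in \cite{Z,AZ}. Trimming is compared with truncation at a fixed level in \cite{OR,ORe}. Other trimmed and winsorized means are analyzed in \cite{OOR,KP}. What we add is the majorant $h$, which makes Catoni's device apply directly to the estimator in \texttt{RDEG}.

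\section{Problem Formulation}
Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and
\[
F(z)=\big(\nabla_x f(x,y),\,-\nabla_y f(x,y)\big).
\]
When the server queries a point $z$, each normal agent draws a fresh sample $\xi\sim\mathcal D$, independent of the past and of the other agents' samples. It returns a vector $g(z;\xi)$ with mean $F(z)$. The coordinates of $g(z;\xi)$ have variances at most $\sigma_x^2(j)$, $j\in[n]$, and $\sigma_y^2(j)$, $j\in[m]$. The $\alpha M$ Byzantine agents may collude, see the other reports, and return anything. As in \cite{AMPH}, set
\[
\sigma^2=\max\Big\{\sum_{j\in[n]}\sigma_x^2(j),\ \sum_{j\in[m]}\sigma_y^2(j)\Big\},\qquad d=\max\{n,m\},
\]
and let $D$ be the larger of the diameters of $\mathcal X$ and $\mathcal Y$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal Z$, and $z^*=(x^*,y^*)$ is a saddle point of \eqref{eq:problem}.

\section{Robust Distributed Extra-Gradient}
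Algorithm \ref{alg:rdeg} is \texttt{RDEG} in the joint variable $z$. To form $\tilde G(z)$, the server queries $z$ and applies Algorithm \ref{alg:trim} to each coordinate of the $M$ reports.

\begin{algorithm}[ht]
\caption{\texttt{RDEG} \cite{AMPH}}\label{alg:rdeg}
\begin{algorithmic}[1]
\Require $z_1\in\mathcal Z$ and a step-size $\eta>0$.
\For{$t=1,\dots,T$}
\State $\hat z_t=\Pi\big(z_t-\eta\tilde G(z_t)\big)$
\State $z_{t+1}=\Pi\big(z_t-\eta\tilde G(\hat z_t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Univariate trimmed mean \cite{LM}}\label{alg:trim}
\begin{algorithmic}[1]
\Require Reports $Z_1,\dots,Z_M$, in two halves of size $N=M/2$; parameters $\alpha$ and $\delta$.
\State Set $\epsilon_0=8\alpha+24\log(4/\delta)/M$, \ $\epsilon=\min\{\epsilon_0,1/2\}$ \ and \ $k=\epsilon N$.
\State Let $\gamma\le\beta$ be the $\lceil k\rceil$-th and $\lceil N-k\rceil$-th smallest reports of the first half.
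\State Return the average $\hat\mu$ of $\clip_{\gamma,\beta}(Z_i)$ over the second half.
\end{algorithmic}
\end{algorithm}

Here $\clip_{\gamma,\beta}(x)$ equals $\beta$ if $x>\beta$, equals $\gamma$ if $x<\gamma$, and equals $x$ if $x\in[\gamma,\beta]$. The cap $\epsilon\le1/2$ acts only when the ranks $\epsilon_0N$ and $(1-\epsilon_0)N$ used in \cite{AMPH} are in the wrong order. For odd $M$, take $N=\lceil M/2\rceil$ and let the halves share one report; the proofs never use independence between the halves.

\section{Performance Guarantees for \texttt{RDEG}}
\begin{assumption}\label{as:smooth}
Between any two points $(x,y),(x',y')\in\mathcal Z$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $L(\|x-x'\|+\|y-y'\|)$.
\end{assumption}

Let $\bar z_T=(\bar x_T,\bar y_T)=\frac1T\sum_{t=1}^T\hat z_t$. Its primal-dual gap is
\[
\phi_T=\max_{y\in\mathcal Y}f(\bar x_T,y)-\min_{x\in\mathcal X}f(x,\bar y_T).
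\]
The statistical error is measured by
\[
\Delta=14\,\sigma\sqrt{8\alpha+\frac{24\log(16dT^2)}{M}}=\tilde O\Big(\sigma\Big(\sqrt\alpha+\sqrt{1/M}\Big)\Big).
\]

\begin{theorem}[{\cite[Theorem 2]{AMPH}}]\label{thm:cc}
Let Assumption \ref{as:smooth} hold, and let $\alpha\in[0,1/16)$, $M\ge48\log(16dT^2)$, $\delta=1/(4dT^2)$ and $\eta\le1/(2L)$. With probability at least $1-1/T$,
\[
\phi_T\le\frac{D^2}{\eta T}+4D\Delta .
\]
\end{theorem}

\textbf{Discussion.} This is the bound obtained in \cite{AMPH}, with the unspecified universal constant made explicit. Both $f(\bar x_T,\bar y_T)$ and $f(x^*,y^*)$ lie between $\min_xf(x,\bar y_T)$ and $\max_yf(\bar x_T,y)$, so the next statement follows.

\begin{corollary}[{\cite[Corollary 1]{AMPH}}]
On the event of Theorem \ref{thm:cc}, $|f(\bar x_T,\bar y_T)-f(x^*,y^*)|\le D^2/(\eta T)+4D\Delta$.
\end{corollary}

Curvature gives a linear rate.

\begin{assumption}\label{as:sc}
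For some $\mu>0$, $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3]{AMPH}}]\label{thm:sc}
In the setting of Theorem \ref{thm:cc}, let Assumption \ref{as:sc} hold and let $\eta\le1/(4L)$. With probability at least $1-1/T$,
\[
\|z_{T+1}-z^*\|^2\le2D^2e^{-\eta\mu T}+\frac{8D\Delta}{\mu}.
\]
\end{theorem}

For $\eta=1/(4L)$ and $\kappa=L/\mu$, the right side is $2D^2e^{-T/(4\kappa)}+8\kappa D\Delta/L$. This is what is proved in \cite{AMPH}, where the proof fixes this step-size and $\kappa$ is misprinted as $\mu/L$.

\section{Proofs of the Main Results}
The first lemma is deterministic. Note that $\mathcal Z$ has diameter at most $\sqrt2D$, and that $F$ is $2L$-Lipschitz under Assumption \ref{as:smooth}.

\begin{lemma}\label{lem:eg}
Let Assumption \ref{as:smooth} hold, and write $(z,w,z^+)=(z_t,\hat z_t,z_{t+1})$. If $\tilde G(z)$ and $\tilde G(w)$ are within $\sqrt2\Delta$ of $F(z)$ and $F(w)$, then for every $u\in\mathcal Z$,
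\[
2\eta\langle F(w),w-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-(1-4\eta^2L^2)\|z-w\|^2+8\eta D\Delta .
\]
\end{lemma}

\begin{proof}
A projection $p=\Pi(z-\eta g)$ satisfies, for every $u\in\mathcal Z$,
\[
2\eta\langle g,p-u\rangle\le2\langle z-p,p-u\rangle=\|z-u\|^2-\|p-u\|^2-\|z-p\|^2 .
\]
Apply this to both updates. Replacing $\tilde G$ by $F$ costs at most $2\eta\cdot\sqrt2\Delta\cdot\sqrt2D$ each time, which gives the first two lines below. The third follows from the Lipschitz bound and $2ab\le a^2+b^2$.
\begin{align*}
2\eta\langle F(w),z^+-u\rangle&\le\|z-u\|^2-\|z^+-u\|^2-\|z-z^+\|^2+4\eta D\Delta,\\
2\eta\langle F(z),w-z^+\rangle&\le\|z-z^+\|^2-\|w-z^+\|^2-\|z-w\|^2+4\eta D\Delta,\\
2\eta\langle F(w)-F(z),w-z^+\rangle&\le4\eta^2L^2\|z-w\|^2+\|w-z^+\|^2 .
\end{align*}
Their sum is the claim.
\end{proof}

The second lemma is the deviation bound for the trimmed mean.

\begin{lemma}\label{lem:trim}
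Let $\alpha\in[0,1/16)$, $\delta\in(0,1)$ and $M\ge48\log(4/\delta)$. Let $X_1,\dots,X_M$ be independent copies of a random variable $X$ with variance at most $v^2$. Let $Z_1,\dots,Z_M$ be any random variables such that $Z_i\ne X_i$ for at most $\alpha M$ indices. Then, with probability at least $1-\delta$, Algorithm \ref{alg:trim} returns $\hat\mu$ with $|\hat\mu-\E X|\le14v\sqrt\epsilon$.
\end{lemma}

\begin{proof}
We have $k\ge\min\{4\alpha M+12\log(4/\delta),\,M/4\}$. By the hypotheses, $k\ge12\log(4/\delta)$, and the number of corrupted reports is at most $\alpha M\le k/4$.

We may assume $v>0$, as the case $v=0$ follows by letting $v\downarrow0$. Subtract $\E X$ from all the variables and divide them by $2v/\sqrt\epsilon$. Now $\E X=0$ and $\E X^2\le\epsilon/4$, and the goal is $|\hat\mu|\le7\epsilon$.

We use one tool three times. For a fixed function $\psi$, a real number $a$, and a sum over either half,
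\begin{equation}\label{eq:markov}
\E e^{\psi(X)}\le1+a\epsilon\quad\Longrightarrow\quad\sum_i\psi(X_i)<\Big(a+\frac14\Big)k\ \text{ except with probability at most }e^{-k/4}.
\end{equation}
This is Markov's inequality for $\exp\sum_i\psi(X_i)$, whose mean is at most $(1+a\epsilon)^N\le e^{ak}$.

\emph{Step 1: $\beta\le1$.} Take $\psi(x)=\one\{x>1\}$. Since $\Prob(X>1)\le\E X^2\le\epsilon/4$ and $e-1\le2$, \eqref{eq:markov} applies with $a=1/2$. So in the first half, fewer than $3k/4$ of the $X_i$ exceed $1$, and hence fewer than $k$ of the $Z_i$ do. At least $k$ of these reports are $\ge\beta$, so $\beta\le1$. If $\epsilon\ge1/3$, this already gives $\hat\mu\le1\le7\epsilon$. Assume therefore that $\epsilon<1/3$.

\emph{Step 2: $\gamma\le q$.} Let $q$ be a $3\epsilon$-quantile of $X$, so that $\Prob(X<q)\le3\epsilon\le\Prob(X\le q)$. Take $\psi(x)=-\one\{x\le q\}$. Since $1-1/e\ge1/2$, \eqref{eq:markov} applies with $a=-3/2$. So in the first half, more than $5k/4$ of the $X_i$ are $\le q$, and hence more than $k$ of the $Z_i$ are. At most $k$ of these reports are $<\gamma$, so $\gamma\le q$.

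\emph{Step 3: the majorant.} Define the fixed function
\[
h(x)=\begin{cases}1,&x<q,\\ \clip_{-1,1}(x),&x\ge q.\end{cases}
\]
On the events of Steps 1 and 2, $\clip_{\gamma,\beta}\le h$ everywhere. Indeed, $\clip_{\gamma,\beta}(x)\le\beta\le1$ for all $x$, and for $x\ge q\ge\gamma$ we have $\clip_{\gamma,\beta}(x)=\min\{x,\beta\}\le\min\{x,1\}\le h(x)$. Moreover,
\begin{equation}\label{eq:key}
e^{h(x)}\le1+x+x^2+2\cdot\one\{x<q\}\qquad\text{for all }x\in\mathbb R.
\end{equation}
To check this, note that $1+x+x^2$ is at least $e^x$ on $[-1,1]$, at least $3>e$ for $x>1$, and at least $3/4$ everywhere, while $3/4$ exceeds both $e^{-1}$ and $e-2$.

Taking expectations in \eqref{eq:key} gives $\E e^{h(X)}\le1+\epsilon/4+6\epsilon$, so \eqref{eq:markov} applies to $h$ with $a=25/4$. Each corrupted report changes $h$ by at most $2$. Summing over the second half,
\[
N\hat\mu\le\sum_ih(Z_i)\le\sum_ih(X_i)+\frac k2<7k .
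\]
Thus $\hat\mu\le7\epsilon$ except with probability at most $3e^{-k/4}$.

The two rank properties used above have mirror images: at least $k$ reports of the first half are $\le\gamma$, and at most $k$ are $>\beta$. So the same argument, with all signs changed, bounds $-\hat\mu$. The total failure probability is at most $6e^{-k/4}\le6(\delta/4)^3\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cc}]
At each query, condition on the past, which fixes the query point, and assign each Byzantine agent an unused fresh sample. In each coordinate, the reports then differ from $M$ i.i.d.\ variables in at most $\alpha M$ places, so Lemma \ref{lem:trim} applies. The run makes $2T(n+m)\le4dT$ scalar estimates, so with probability at least $1-4dT\delta=1-1/T$ all of them obey the lemma. Summing squares over the coordinates, we get $\|\tilde G-F\|\le14\sqrt{2\epsilon}\,\sigma\le\sqrt2\Delta$ at every query. We work on this event, where Lemma \ref{lem:eg} holds for all $t$ and $u$.

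For $w=(x,y)$ and $u=(x',y')$, put $\Phi(w,u)=f(x,y')-f(x',y)$. This function is convex in $w$, and $\phi_T=\max_u\Phi(\bar z_T,u)$. The tangent inequalities for $f$ at $w$ give
\begin{equation}\label{eq:tangent}
\Phi(w,u)\le\langle F(w),w-u\rangle-\frac\mu2\|w-u\|^2,
\end{equation}
where $\mu=0$ if Assumption \ref{as:sc} is not made. Since $4\eta^2L^2\le1$, Lemma \ref{lem:eg} telescopes. For every $u\in\mathcal Z$,
\[
\Phi(\bar z_T,u)\le\frac1T\sum_{t=1}^T\langle F(\hat z_t),\hat z_t-u\rangle\le\frac{\|z_1-u\|^2}{2\eta T}+4D\Delta\le\frac{D^2}{\eta T}+4D\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Work on the same event. Add \eqref{eq:tangent} for the pairs $(w,z^*)$ and $(z^*,w)$. The left sides cancel, and $\langle F(z^*),z^*-w\rangle\le0$ by optimality, so $\langle F(w),w-z^*\rangle\ge\mu\|w-z^*\|^2$.

If $\mathcal Z$ is a single point there is nothing to prove. Otherwise $\mu\le L$, so $1-4\eta^2L^2\ge3/4\ge2\eta\mu$. Lemma \ref{lem:eg} with $u=z^*$ now yields
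\begin{align*}
\|z_{t+1}-z^*\|^2&\le\|z_t-z^*\|^2-2\eta\mu\big(\|\hat z_t-z^*\|^2+\|z_t-\hat z_t\|^2\big)+8\eta D\Delta\\
&\le(1-\eta\mu)\|z_t-z^*\|^2+8\eta D\Delta .
\end{align*}
Iterate from $\|z_1-z^*\|^2\le2D^2$ and sum the geometric series.
\end{proof}

The proofs are complete. The following remark, which they do not use, accounts for the cap in Algorithm \ref{alg:trim}.

\begin{remark}[Comments on $\epsilon$]\label{rem:cap}
The hypotheses of \cite{AMPH} allow $1/2<\epsilon_0<1$. Suppose that in this range one keeps $k=\epsilon_0N$, with $N=M/2$, so that $\beta\le\gamma$. Put $\rho=1-\epsilon_0-2\alpha$, so that $N-k=\rho N+\alpha M$.

\emph{If $\rho\le0$, the theorem fails for the uncapped rule.} One admissible instance is $d=1$, $T=3$, $M=240$, $\alpha M=14$. Take $f(x,y)=x$ on $[0,1]^2$, with $\sigma=0$, $L=1$, $\eta=1/2$ and $x_1=1$. Let the Byzantine agents lie in the first half and report $-1$ for $\nabla_xf$. Then $\beta=-1$ and $\gamma=1$. Every report of the second half equals $1$, so it meets only the case $x>\beta$ of the clipping rule, and the estimate is $-1$. Hence the $x$-iterates stay at $1$, and $\phi_T=1$ exceeds the claimed bound $2/T$.

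\emph{If $\rho>0$, both theorems hold for the uncapped rule, with a constant depending on $\rho$.} In Lemma \ref{lem:trim}, let $\E X=0$ and $\tau=v(2e)^{1/(2\rho)}$, so that $\Prob(|X|>\tau)\le(2e)^{-1/\rho}$. By a union bound over subsets, the probability that at least $\rho N$ of the $X_i$ in the first half lie outside $[-\tau,\tau]$ is at most $2^N(2e)^{-N}\le\delta$. Off this event, fewer than $N-k$ reports of that half lie outside $[-\tau,\tau]$. At least $N-k$ of them are $\le\beta$ and at least $N-k$ are $\ge\gamma$, so $-\tau\le\beta\le\gamma\le\tau$. Whichever case of the clipping rule is applied, $|\hat\mu|\le\tau\le\tau\sqrt{2\epsilon_0}$. The rest of the proof is unchanged.
\end{remark}

\section{Conclusion}
The guarantees of \texttt{RDEG} follow from the classical extra-gradient inequality and three uses of one exponential Markov bound. The step that shortens the argument is the pointwise inequality \eqref{eq:key}. It bounds the trimmed mean without ever computing the mean or the variance of a clipped variable.

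\end{document}
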